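# Generic Junction Structure and Quadratic Growth for Optimal Control Problems with a Single State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study smooth optimal control problems with one state constraint $g(y(t))\le c(t)$, of arbitrary order $q$. We consider regular extremals: the control is continuous, the strengthened Legendre-Clebsch condition holds, $g^{(q)}_u\neq0$, and the constraint is inactive initially. Nothing is assumed on the contact set. After an arbitrarily small random perturbation of the function $c$, the following holds almost surely, for almost every initial state. All regular extremals are isolated, have finitely many boundary arcs, satisfy strict complementarity and have only reducible touch points. Those that are local solutions satisfy the quadratic growth condition. If $q\le2$, there are finitely many junctions, and entry and exit are non tangential. If $q\ge3$, every entry or exit point is a limit of touch points.

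**Key-words:** Optimal control, state constraint, genericity, junction conditions, strict complementarity, quadratic growth.

## 1 Introduction

Much of the second-order theory of state constrained optimal control takes the shape of the contact set as a hypothesis. Bonnans and Hermant [5] characterize quadratic growth by a no-gap second-order condition, provided that there are finitely many junctions, that these are non tangential, and that strict complementarity holds on boundary arcs. These are their assumptions (A4)-(A6). Similar hypotheses underlie the sensitivity analysis of Malanowski and Maurer [21] and the analysis of the shooting algorithm in [6]. They concern the unknown solution, and they can fail badly even for smooth, strictly convex problems (Example A.1). One would therefore like to know how many problems this theory covers, and how often its sufficient condition actually holds at a local solution.

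In nonlinear programming such questions were answered by Spingarn and Rockafellar [26]. For the obstacle problem, generic regularity of the free boundary was proved up to dimension four by Figalli, Ros-Oton and Serra [14], in a setting where a maximum principle is available. For control problems without state constraints, see Boarotto and Sigalotti [3] and Bressan, Mazzola and Nguyen [9].

With state constraints, the picture comes from special classes. Geodesics around an analytic obstacle have finitely many junctions (Albrecht and Berg [1]). For orders $q\ge3$, the junction conditions of Jacobson et al. [18] are overdetermined, see also [6]. Robbins [25] found a third-order example in which touch points accumulate at an entry point. Further families were studied by Milyutin [23], Borisov, Gael and Zelikin [8], and Wang et al. [27]. We are not aware of a published theorem on the generic validity of (A4)-(A6) for nonlinear problems. The usual transversality argument needs a finite system of equations for the extremals, and so presupposes the structure that is to be proved.

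Our main result settles the question for smooth problems with one state constraint and no other constraints, for extremals that are regular in the sense of Definition 2.1. We perturb only the bound $c$, by a small random power series, and the initial state. Almost surely, every regular extremal is isolated, strictly complementary, and has only reducible touch points, and it satisfies quadratic growth as soon as it is a local solution. The junctions then obey a dichotomy.

- If $q\le2$, (A4)-(A6) hold. The only exception is the requirement in (A4) that the constraint be inactive at the final time, which we do not impose.
- If $q\ge3$, there are still finitely many boundary arcs, but touch points accumulate at every entry and exit point.

The finiteness statements hold, for almost every bound, for all initial states at once and with a locally uniform bound.

Two arguments are combined. The first compares an extremal with the flow that would keep it on the boundary, by means of an energy identity. The second parametrizes all nearby extremals in a Lipschitz way, whatever their contact sets, by a variable that differs from the data by a term of finite rank. Each degeneracy is then excluded by moving along a single line. We use the alternative multipliers of Maurer [22], in which $L^2$ stability estimates were obtained by Dontchev and Hager [10] and Hermant [16]. The parametrization adapts a device of Minty [24]. The passage from metric subregularity to growth follows an idea from variational analysis, see [11].

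Section 2 sets up the framework. Section 3 bounds the number of arcs. Section 4 establishes the generic junction conditions, and section 5 the generic quadratic growth. Two examples are given in the appendix.

## 2 Framework

For $u\in L^\infty(0,T;\mathbb R^m)$ and $y(t)\in\mathbb R^n$, we consider

$$
(\mathcal P_{c,y_0})\qquad
\begin{aligned}
&\min\ J(u):=\int_0^T\ell(u,y)\,dt+\phi(y(T)),\\
&\dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le c(t)\ \text{ on }[0,T].
\end{aligned}
$$

Set $g^{(0)}:=g$ and $g^{(j)}:=g^{(j-1)}_yf$. The following is assumed throughout.

**(H0)** The mappings $\ell,\phi,f$, $g:\mathbb R^n\to\mathbb R$ and $c:\mathbb R\to\mathbb R$ are $C^\infty$.

**(H1)** The constraint has order $q\ge1$: $g^{(j)}$ is independent of $u$ for $j<q$, and $g^{(q)}$ is not.

The *slack* is $x:=c-g(y)$. A star denotes transposition, and $\Pi_d$ is the space of polynomials of degree at most $d$.

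### 2.1 Regular Extremals

Let $H(u,y,p):=\ell(u,y)+pf(u,y)$. Consider a feasible trajectory and a measure $\eta\ge0$ on $[0,T]$ with $\int x\,d\eta=0$. Define the costate by

$$p(t)=\phi_y(y(T))+\int_t^TH_y(u,y,p)\,ds+\int_{(t,T]}g_y(y)\,d\eta .$$

We call $e=(c,u,y,\eta)$ a *quasi-extremal*, with *residual* $\theta:=H_u(u,y,p)$. It is an *extremal* if $\theta=0$ a.e.

**Definition 2.1.** An extremal is *regular* if $x(0)>0$, $u$ is continuous, $H_{uu}(u(t),y(t),p(t))$ is uniformly positive definite on $[0,T)$, and $g_u^{(q)}(u(t),y(t))\ne0$ on $[0,T]$.

The *contact set* is $\{x=0\}$. Its components of positive length are the *boundary arcs*, and their endpoints in $(0,T)$ are the *entry* and *exit* points. The components of $\{x>0\}$ are the *interior arcs*. A *touch point* is an isolated contact time $\tau\in(0,T)$. It is *essential* if $\eta(\{\tau\})>0$, and, for $q\geq 2$, *reducible* if $\ddot x(\tau)>0$.

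Local solutions are understood in the $L^\infty$ norm. *Quadratic growth* at $u$ means that $J(v)\ge J(u)+\alpha\|v-u\|_2^2$, for some $\alpha>0$ and all feasible $v$ close to $u$ in $L^\infty$.

Let $y_v$ be the linearized state in the direction $v$. The $q$-th derivative of $g_yy_v$ is $g_y^{(q)}y_v+g_u^{(q)}v$, and the lower ones vanish at $0$. So if $g^{(q)}_u$ stays away from zero, there is $\hat v\in L^\infty$ such that

$$g_y(y(t))\,y_{\hat v}(t)=-t^q. \tag{1}$$

When $x(0)>0$, this gives Robinson's constraint qualification.

### 2.2 Alternative Formulation

For a quasi-extremal with $x(0)>0$ and $t\in[0,T)$, set

$$\eta_j(t):=\int_{(t,T]}\frac{(s-t)^{j-1}}{(j-1)!}\,d\eta(s),\qquad\psi:=\eta_q,\qquad\pi:=p-\sum_{j=1}^q\eta_j\,g_y^{(j-1)}(y).$$

Values at $T$ are left limits. Then $(-1)^q\psi^{(q)}=\eta$ on $(0,T)$, and Taylor's formula gives

$$\int\xi\,d\eta=\sum_{j<q}\xi^{(j)}(0)\,\eta_{j+1}(0)+\int_0^T\xi^{(q)}\psi\,dt,\qquad\xi\in H^q(0,T). \tag{2}$$

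Let $w:=(y,\pi)$ and $\tilde H(u,w,\psi):=H(u,y,\pi)+\psi g^{(q)}(u,y)$. From $\frac d{dt}g_y^{(j-1)}=g_y^{(j)}-g_y^{(j-1)}f_y$ we obtain, as in [22, 4],

$$\dot y=f,\qquad-\dot\pi=\tilde H_y,\qquad\pi(T)=\phi_y(y(T)),\qquad\tilde H_u=\theta. \tag{3}$$

Also $\tilde H_{uu}(\cdot,w,\psi)=H_{uu}(\cdot,y,p)$.

Along a regular extremal, $\psi=-H_u(u,y,\pi)\,g_u^{(q)*}/|g_u^{(q)}|^2$. Hence $\psi$ is continuous, and (3) becomes a linear equation for $\pi$. So the multiplier is unique, and $(w,\psi)$ depends continuously on $(y_0,u)$ for the uniform norms. We give regular extremals the topology of $(c,y_0,u)\in C^\infty\times\mathbb R^n\times C([0,T];\mathbb R^m)$.

Let $\mathcal O$ be the open set of $(u,w,\psi)$ where $\tilde H_{uu}$ is positive definite and $g_u^{(q)}\neq0$. On $\mathcal O$, let $A:=g_u^{(q)}\tilde H_{uu}^{-1}g_u^{(q)*}>0$. Near any of its solutions in $\mathcal O$, the equation $\tilde H_u=0$ defines $u$ as a smooth function of $(w,\psi)$. Regular extremals therefore satisfy, locally,

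$$\dot w=W(w,\psi),\qquad x^{(q)}=c^{(q)}-\Gamma(w,\psi),\qquad\Gamma_\psi=-A, \tag{4}$$

with $W,\Gamma$ smooth. Thus $x\in C^q$. If $q\ge2$, then $\psi$ and $x^{(q)}$ are Lipschitz. If $q\ge3$, they are $C^1$. On the closure of an interior arc, $\psi\in\Pi_{q-1}$ and the extremal is smooth.

A *boundary flow* is a local solution $(u^\circ,w^\circ,\psi^\circ)$ in $\mathcal O$ of

$$\tilde H_u=0,\qquad\dot w^\circ=W(w^\circ,\psi^\circ),\qquad\Gamma(w^\circ,\psi^\circ)=c^{(q)}.$$

Eliminating $\psi^\circ$ leaves a smooth differential equation for $w^\circ$. The *density* of the flow is $\beta:=(-1)^q(\psi^\circ)^{(q)}$. It is a smooth function of $(t,w^\circ(t))$, of either sign. On a boundary arc, a regular extremal is a boundary flow, and $d\eta=\beta\,dt$ inside the arc. Repeated differentiation of the algebraic equations gives, for $j\ge0$,

$$(-1)^{q+1}A\,\beta^{(j)}=c^{(2q+j)}+B_j\big(u^\circ,w^\circ,\psi^\circ,c^{(q+1)},\dots,c^{(2q+j-1)}\big), \tag{5}$$

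where the smooth functions $B_j$ are determined by $\ell,f,g$.

**Remark 2.1.** Assumptions (A1)-(A3) of [5] require $x(0)>0$, strong convexity of $H(\cdot,y(t),p(t^\pm))$, and that $g_u^{(q)}(\cdot,y(t))$ stay away from zero. They imply regularity. Indeed, $u$ is then continuous wherever $\psi$ is. A jump of $\psi$ at $\tau\in(0,T)$ can only occur if $q=1$. It would give $\dot x(\tau^+)<\dot x(\tau^-)$ by (4), which is impossible at a minimum of $x$.

We call the problem *affine-convex* if $f$ is affine in $u$, $\ell_{uu}$ is uniformly positive definite, and $g_u^{(q)}$ never vanishes. In that case, by (1), every local solution with $x(0)>0$ is a regular extremal.

### 2.3 Random Bounds

Fix a smooth function $c_0$ and any $r>0$. Let $\Omega:=[-r,r]^{\mathbb N}$ carry the product $\mathbb P$ of the uniform laws, and set

$$c_a(t):=c_0(t)+\sum_{i\ge0}a_i\frac{t^i}{i!},\qquad a\in\Omega .$$

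All derivatives of $c_a-c_0$ are bounded by $re^T$ on $[0,T]$. A property of $(\mathcal P_{c_a,y_0})$ holds *almost surely* if it holds for $(a,y_0)$ outside a null set for the product of $\mathbb P$ and Lebesgue measure. Since $c_0$ is arbitrary, this is genericity in the sense of prevalence [17].

## 3 Finiteness of the Number of Arcs

For a regular extremal $e$, let

$$S(e):=\{t\in[0,T]\ ;\ x(t)=\dot x(t)=\dots=x^{(q-1)}(t)=0\}.$$

By Rolle's theorem, $S(e)$ contains all non isolated contact times. If $q\le2$, it contains all contact times in $(0,T)$.

**Theorem 3.1.** *The following holds for $c=c_0+h$, for Lebesgue almost every $h\in\Pi_{2n+2q+2}$, and for $c=c_a$, for $\mathbb P$-almost every $a$. On the set of regular extremals with bound $c$ and arbitrary initial state, the number of connected components of $S(e)$ is finite and locally bounded.*

*The same is therefore true of the number of boundary arcs and, if $q\le2$, of the number of components of the contact set.*

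We say that $c$ is of *finite type* if no boundary flow has a density vanishing to infinite order at a point of $[0,T]$.

**Lemma 3.1.** *In both senses of Theorem 3.1, almost every $c$ is of finite type.*

*Proof.* The set $\mathcal M:=\mathcal O\cap\{\tilde H_u=0\}$ is a manifold of dimension $2n+1$. Let $D:=2n+2q+2$. Evaluate the right-hand sides of (5), for $j=0,\dots,2n+2$, at a time $\tau$ and with $c=c_0+h$. This defines a map $\mathbb R\times\mathcal M\times\Pi_D\to\mathbb R^{2n+3}$. It is a submersion, since the variations $(t-\tau)^{2q+j}$ of $h$ give an invertible triangular Jacobian. Its zero set has dimension $\dim\Pi_D-1$, so its projection on $\Pi_D$ is null.

The exceptional subset of $\Omega$ is $\sigma$-compact. It is null by Fubini's theorem, fixing $(a_i)_{i>D}$. □

Let $\bar e$ be a regular extremal and $\tau$ a time with $\bar x^{(q)}(\tau)=0$. For $e$ near $\bar e$ with the same bound, and $t_0$ near $\tau$, consider the boundary flow with $w^\circ(t_0)=w(t_0)$. Set $\omega:=\psi-\psi^\circ$. By (4) and Gronwall's lemma we have, for $t$ near $\tau$,

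$$|w-w^\circ|(t)+|x^{(q)}-\mathsf a\,\omega|(t)\le C\Big|\int_{t_0}^t|\omega|\,ds\Big|,\qquad(-1)^q\omega^{(q)}=\eta-\beta\,dt. \tag{6}$$

Here $\mathsf a$ is a function with $0<\mathsf a_0\le\mathsf a(t)\le\mathsf a_1$, and the constants do not depend on $e$ or $t_0$. These relations are preserved if time is reversed and $\omega$ is multiplied by $(-1)^q$.

**Lemma 3.2.** *In this situation, let $t_0<t_1$ belong to $S(e)$ and be close enough to $\tau$. Then:*

(i) $\|\omega\|_{L^1(t_0,t_1)}\le C(t_1-t_0)^{q+1}\max_{[t_0,t_1]}|\beta|$;

(ii) *if $\beta\ge0$ on $[t_0,t_1]$, then $x=0$ on $[t_0,t_1]$.*

*Proof.* The function $x\mathbf 1_{[t_0,t_1]}$ belongs to $H^q$. By (2) and complementarity, $\int_{t_0}^{t_1}x^{(q)}\psi=0$. Integration by parts gives $\int_{t_0}^{t_1}x^{(q)}\psi^\circ=\int_{t_0}^{t_1}\beta x$. With (6), and norms taken on $(t_0,t_1)$,

$$\tfrac12\mathsf a_0\|\omega\|_2^2\le\int_{t_0}^{t_1}x^{(q)}\omega\,dt=-\int_{t_0}^{t_1}\beta x\,dt .$$

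Moreover (6) yields $\|x\|_\infty\le C(t_1-t_0)^{q-1/2}\|\omega\|_2$. Both claims follow. □

*Proof of Theorem 3.1.* Let $c$ be of finite type. Suppose that regular extremals $e_i$ converge to a regular extremal $\bar e$, and that $S(e_i)$ has at least $i$ components. The sequence may be constant. After extraction, there are intervals shrinking to a time $\tau$ that meet an unbounded number of these components. By Rolle's theorem, $\bar x^{(q)}(\tau)=0$. Let $k<\infty$ be the order of vanishing at $\tau$ of the density of the boundary flow through $\bar w(\tau)$, and let $M:=3k+4$.

1) (Separated scales). We claim that there are times $t_i^0,\dots,t_i^M\to\tau$ in distinct components of $S(e_i)$, the last $M$ lying on one side of $t^0_i$, such that $r_i^j:=|t_i^j-t_i^0|$ satisfies $r_i^{j+1}/r_i^j\to\infty$ for $1\le j<M$.

Indeed, let $E_0$ be a large finite set of times and $\Lambda\ge2$ an integer. Cut the convex hull of $E_j$ into $2\Lambda$ equal pieces, and let $E_{j+1}$ be the part of $E_j$ in the most populated piece. Pick $t^0\in E_{2M}$. The largest distance from $t^0$ to a point of $E_j$ lies between $\frac12\operatorname{diam}E_j$ and $\operatorname{diam}E_j$. So it drops by a factor at least $\Lambda$ at each step. At least $M$ of the farthest points lie on one side of $t^0$. Letting $\Lambda$ grow slowly with $i$ proves the claim.

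By symmetry we assume that $t_i^j>t_i^0$, and we take $t_i^0$ as the origin of time.

2) (A dominant monomial). Let $\beta_i$ and $\omega_i$ correspond to the boundary flow issued from $w_i(t^0_i)$. On $[0,r_i^M]$,

$$\beta_i(t)=\sum_{l<k}b_{i,l}t^l+b_{i,k}t^k(1+o(1)),\qquad b_{i,k}\neq0 .$$

The largest index maximizing $|b_{i,l}|t^l$ is nondecreasing in $t$. After extraction, it takes one value $l$ at four consecutive radii $r^j_i$. Let $R_1<R_2$ be the two middle ones, set $b:=b_{i,l}\ne0$, and omit the index $i$. Then $R_2\to0$, $R_1/R_2\to0$, and

$$\beta(t)=b\,t^l(1+o(1))\ \text{ on }[R_1/2,R_2],\qquad\|\omega\|_{L^1(0,R_1)}\le C|b|R_1^{l+q+1}. \tag{7}$$

The last bound comes from Lemma 3.2(i).

3) (Case $b>0$). Consider the boundary flow issued from $w(R_1)$. By (6) and (7), its density differs from $\beta$ by $O(bR_1^{l+q+1})$, so it is positive on $[R_1,R_2]$. By Lemma 3.2(ii), $x=0$ on $[R_1,R_2]$. This is absurd, since $R_1$ and $R_2$ lie in distinct components of $S(e)$.

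4) (Case $b<0$). Let $\chi\ge0$ be a smooth cutoff at scale $R_1$, equal to $0$ on $[0,R_1/2]$ and to $1$ beyond $R_1$. For $t\in[R_1,R_2]$, test the last equation of (6) with $s\mapsto\chi(s)(t-s)^{q-1}/(q-1)!$ on $[0,t]$. We get

$$(-1)^q\omega(t)=\int_0^t\chi(s)\frac{(t-s)^{q-1}}{(q-1)!}\,(d\eta-\beta\,ds)+O\big(R_2^{q-1}R_1^{-q}\|\omega\|_{L^1(0,R_1)}\big).$$

By (7), the remainder is $o(|b|R_2^{l+q})$. The integral is nonnegative, and at least $C^{-1}|b|R_2^{l+q}$ for $t\ge R_2/2$. Hence, in $L^1(0,R_2)$, the negative part of $(-1)^q\omega$ has norm $o(\|\omega\|_1)$. Since $x^{(q-1)}$ vanishes at $0$ and $R_2$, (6) gives

$$0=(-1)^q\int_0^{R_2}x^{(q)}dt\ge(\mathsf a_0-o(1))\|\omega\|_1>0,$$

again a contradiction. □

## 4 Generic Junction Conditions

**Theorem 4.1.** *Almost surely, every regular extremal of $(\mathcal P_{c_a,y_0})$ has the following properties.*

(i) *The support of $\eta$ is the whole contact set.*

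(ii) *If $q=1$, there is no touch point. If $q\ge2$, all touch points are essential and reducible.*

(iii) *There are finitely many boundary arcs. On each of them the density $\beta$ is positive, endpoints included.*

(iv) *If $q\le2$, the contact set has finitely many components. At each entry or exit point, $x^{(q+1)}$ has a nonzero limit from the side of the interior arc.*

(v) *If $q\ge3$, every entry or exit point is a limit of touch points.*

The proof rests on a parametrization that needs neither a second-order condition nor any information on the contact set.

### 4.1 Lipschitz Parametrization of Extremals

Let $\mathcal H$ be $H^q(0,T)$, with scalar product

$$\langle\xi,\zeta\rangle:=\sum_{j<q}\xi^{(j)}(0)\zeta^{(j)}(0)+\int_0^T\xi^{(q)}\zeta^{(q)}dt$$

and norm $\|\cdot\|$. Let $\lambda\in\mathcal H$ represent $\eta$. By (2), $\lambda^{(q)}=\psi$ and $\lambda^{(j)}(0)=\eta_{j+1}(0)$.

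Fix a regular extremal $\bar e$, and $t_*>0$ such that $\bar x>0$ on $[0,t_*]$. For $\rho>0$, let $\mathcal V$ be the set of quasi-extremals, for any smooth bound and any initial state, such that

$$\|u-\bar u\|_\infty<\rho,\qquad\|w-\bar w\|_\infty<\rho,\qquad x>0\text{ on }[0,t_*].$$

Let $\mathcal V_0\subset\mathcal V$ consist of the regular extremals with, in addition, $\|\psi-\bar\psi\|_\infty<\rho$. For two elements $e_1,e_2$ we write $\Delta u:=u_2-u_1$, and so on.

**Proposition 4.1.** *There exist $\rho,K,L>0$ and $d\in\mathbb N$ with the following property. Let $P$ be the orthogonal projector of $\mathcal H$ onto $\Pi_d$, and set*

$$z(e):=\big(c-KP\lambda,\ y(T)\big)\in\mathcal H\times\mathbb R^n .$$

*Then for all $e_1\in\mathcal V_0$, and all $e_2\in\mathcal V$ with residual $\theta$,*

$$\|\Delta\lambda\|+\|\Delta c\|+\|\Delta w\|_\infty+\|\Delta u\|_2\le L\big(\|\Delta z\|+\|\theta\|_2\big). \tag{8}$$

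*Proof.* The constants $C$ and $\alpha$ below do not depend on $d$ or on small $\rho$. Since $\tilde H$ is affine in $\psi$,

$$\theta=\tilde H_u(u_2,w_2,\psi_1)-\tilde H_u(u_1,w_1,\psi_1)+g_u^{(q)}(u_2,y_2)\Delta\psi,$$

and $\Delta\tilde H_y$ splits in the same way. Set $\mathcal R:=\rho|\Delta\psi|+|\Delta w|+|\theta|$. The mean value theorem gives, pointwise,

$$
\begin{gathered}
\Delta u=-\tilde H_{uu}^{-1}g_u^{(q)*}\Delta\psi+O(\mathcal R),\\
\Delta\dot w=W_\psi\Delta\psi+O(\mathcal R),\qquad
\Delta g^{(q)}=-A\Delta\psi+O(\mathcal R),
\end{gathered} \tag{9}
$$

where the coefficients are evaluated along $\bar e$.

The operator $\mathcal K:\xi\mapsto\int_\cdot^TW_\psi\,\xi^{(q)}ds$ is compact from $\mathcal H$ to the continuous functions. Polynomials are dense in $\mathcal H$, so $\epsilon_d:=\|\mathcal K(I-P)\|\to0$ as $d\to\infty$. Since $|\Delta w(T)|\le C|\Delta y(T)|$, Gronwall's lemma yields

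$$\|\Delta w\|_\infty\le C\big(|\Delta y(T)|+\|\theta\|_2+(\rho+\epsilon_d)\|\Delta\lambda\|+\|P\Delta\lambda\|\big). \tag{10}$$

On $[0,t_*]$, $\Delta\psi$ belongs to $\Pi_{q-1}$, and its derivatives at $0$ are the numbers $\pm\Delta\eta_j(0)$. Hence $\|\Delta\lambda\|\le C\|\Delta\psi\|_2$. Next, by complementarity,

$$\langle\Delta x,\Delta\lambda\rangle=-\int x_1\,d\eta^{2}-\int x_2\,d\eta^{1}\le0,$$

where $\eta^1,\eta^2$ are the two multipliers. Substitute $\Delta x=\Delta c-\Delta g(y)$ and use the last relation in (9). For some $\alpha>0$,

$$3\alpha\|\Delta\lambda\|^2+\langle\Delta c,\Delta\lambda\rangle\le C\big(\|\Delta w\|_\infty+\|\theta\|_2\big)\|\Delta\lambda\| .$$

Insert (10), fix $\rho$ small and $d$ large, and apply Young's inequality to $\|P\Delta\lambda\|\,\|\Delta\lambda\|$. For some $K>0$,

$$\alpha\|\Delta\lambda\|^2+\langle\Delta c,\Delta\lambda\rangle-K\|P\Delta\lambda\|^2\le C\big(|\Delta y(T)|+\|\theta\|_2\big)\|\Delta\lambda\| .$$

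The second and third terms add up to $\langle\Delta(c-KP\lambda),\Delta\lambda\rangle$. This gives the bound on $\Delta\lambda$. The other bounds follow from the definition of $z$, (10) and (9). □

We also take $\rho$ so small that the values of $(u,w,\psi)$ allowed in $\mathcal V_0$ lie in a compact subset of $\mathcal O$.

Let $\mathcal E\subset\Omega\times\mathbb R^n\times C([0,T];\mathbb R^m)$ be the set of regular extremals of all the problems $(\mathcal P_{c_a,y_0})$. The mass $\eta_1(0)$ is locally controlled by $\|\psi\|_2$, so weak* compactness of measures shows that $\mathcal E$ is locally closed, hence Borel. By separability, $\mathcal E$ is covered by countably many *charts* $\mathcal C=\mathcal E\cap\mathcal V_0$. It is therefore enough to argue in one chart. There $z$ is continuous and injective.

We recall that analytic sets, that is, continuous images of Borel sets in Polish spaces, are universally measurable [19]. A set $B\subset\mathcal C$ is *negligible* if its projection on $\Omega\times\mathbb R^n$ is null.

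**Lemma 4.1.** *Let $B\subset\mathcal C$ be analytic and let $h\ne0$ be a polynomial. If $z(B)$ meets every line of direction $(h,0)$ in a set of length zero, then $B$ is negligible.*

*Proof.* Take $D\ge\max(d,\deg h)$ and fix $(a_i)_{i>D}$. For the corresponding extremals, both $z(e)$ and $(c,y_0)$ lie in one affine space of direction $\Pi_D\times\mathbb R^n$. By Fubini's theorem, $z(B)$ meets this space in a null set. By (8), the map $z(e)\mapsto(c,y_0)$ is Lipschitz, so the image of this null set is null. Thus the projection of $B$ is an analytic set with null sections. □

Each set $B$ used below is defined by the existence of a time $\tau$ such that $(e,\tau)$ satisfies Borel conditions. It is therefore analytic. We say that $e_1,e_2\in B$ are *aligned* if $\Delta z=\varepsilon(h,0)$ with $\varepsilon>0$. In that case

$$\Delta c=\varepsilon h+KP\Delta\lambda, \tag{11}$$

and the last term is $O(\|\Delta\lambda\|)$ in every $C^j$ norm, because it lies in $\Pi_d$.

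### 4.2 Strict Complementarity and Touch Points

We use the following observation. If $\xi\ge0$ is smooth and vanishes on the support of the multiplier of $e_1$, then the trajectory and multiplier of $e_1$ also form an extremal for the bound $c_1+\varepsilon\xi$. This extremal belongs to $\mathcal V_0$ and has coordinate $z(e_1)+\varepsilon(\xi,0)$. Comparing it with $e_2$ through (8), we obtain for aligned extremals

$$\|\Delta\lambda\|+\|\Delta w\|_\infty\le L\varepsilon\|h-\xi\|. \tag{12}$$

**Lemma 4.2.** *Assertions* (i) *and* (ii) *of Theorem 4.1 hold almost surely.*

*Proof.* 1) If (i) fails, there are an interval $I$, open in $[0,T]$, and a compact interval $I'\subset I$, such that $\eta(I)=0$ and $x$ vanishes somewhere in $I'$. Both can be taken from a countable family. Fix them, and let $B$ be the set of such extremals.

Choose a smooth $\xi\ge0$, supported in $I$ and equal to $1$ on $I'$, and a polynomial $h$ with $\|h-\xi\|\le\sigma$. For aligned $e_1,e_2\in B$, (11) and (12) give

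$$x_2\ge x_1+\varepsilon-C\sigma\varepsilon>0\quad\text{on }I',$$

if $\sigma$ is small. This contradicts $e_2\in B$. So each line meets $z(B)$ at most once, and Lemma 4.1 proves (i).

By (i), touch points are essential. If $q=1$, continuity of $\psi$ excludes atoms in $(0,T)$, so there is no touch point.

2) Let $q\ge2$. Fix $k\in\mathbb N$ and a compact rational interval $I\subset(0,T)$, with middle third $I'$. Let $B$ be the set of extremals such that:

- $I$ contains exactly one contact time $\tau$, and $\tau\in I'$;
- $\eta(\{\tau\})\ge1/k$ and $\ddot x(\tau)=0$;
- $\ddot x$ is $k$-Lipschitz on $I$.

Let $\chi\ge0$ be smooth, supported in $I$ and equal to $1$ on $I'$. For $e_1,e_2\in B$, testing $\Delta\eta$ with $\chi(t)(t-\tau_1)$ gives $|\Delta\tau|\le C\|\Delta\lambda\|$. We also have

$$\max_I|\Delta g^{(2)}|\le C(\|\Delta\lambda\|+\|\Delta w\|_\infty).$$

This is clear for $q\ge3$. For $q=2$, $\Delta\psi$ is continuous, and affine on each interval into which $\tau_1,\tau_2$ cut $I$. The two outer intervals have length at least $|I|/3$. So $\max_I|\Delta\psi|\le C\|\Delta\psi\|_2$, and (9) applies.

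Set $\xi_\tau(t):=\chi(t)(t-\tau)^2$. Split $B$ into finitely many parts according to the position of $\tau$, so that on each part one polynomial $h$ satisfies $\|h-\xi_\tau\|_{C^q}\le\sigma$. For aligned extremals in one part, (11), (12) with $\xi=\xi_{\tau_1}$, and the two bounds above give

$$0=\ddot x_2(\tau_2)=\ddot x_1(\tau_2)+\varepsilon\ddot h(\tau_2)+O(\sigma\varepsilon)=2\varepsilon+O(\sigma\varepsilon).$$

For small $\sigma$ this is impossible. Hence $B$ is negligible. □

### 4.3 Entry and Exit Points

To each arc of a regular extremal we attach a function $F$, smooth on the closure of the arc, and an integer $j$:

$$(F,j):=(x^{(q)},\,q)\ \text{ on an interior arc},\qquad(F,j):=((-1)^{q+1}A\beta,\,2q)\ \text{ on a boundary arc}.$$

Suppose that aligned extremals have arcs of the same kind, both containing a fixed interval $I$. At every time $t$ in the closure of both arcs, we claim that

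$$|\Delta F(t)-\varepsilon h^{(j)}(t)|\le C\varepsilon\|h\|_{H^j}, \tag{13}$$

where $C$ depends only on $I$ and on the chart.

For interior arcs, $\Delta\psi$ is a polynomial on their common part, so $|\Delta\psi(t)|\le C\|\Delta\lambda\|$. Then (13) follows from (8), (9) and (11). For boundary arcs, $\Delta g^{(q)}=\Delta c^{(q)}$, so (9) gives $|\Delta\psi|+|\Delta u|\le C(|\Delta c^{(q)}|+|\Delta w|)$. By (5),

$$|\Delta F-\Delta c^{(2q)}|\le C\big(\|\Delta w\|_\infty+\|\Delta c\|_{C^{2q-1}}\big),$$

and we conclude with (8) and (11).

The $H^j$ norm does not control point values of $h^{(j)}$. Consequently, for any $\sigma>0$, we can cover $[0,T]$ by finitely many intervals $I'$, for each of which some polynomial $h$ satisfies

$$h^{(j)}\ge1\ \text{ on }I',\qquad\|h\|_{H^j}\le\sigma. \tag{14}$$

**Lemma 4.3.** *Almost surely, on the closure of every arc of every regular extremal, $F$ and $\dot F$ have no common zero.*

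*Proof.* Fix the kind of arc, a rational interval $I$, and $k\in\mathbb N$. Choose $I'$ and $h$ as in (14), with $C\sigma\le1/2$ in (13). Let $B$ be the set of extremals having an arc of that kind which contains $I$, on which $|\ddot F|\le k$, and whose closure contains a common zero $\tau\in I'$ located to the right of $I$. Zeros to the left are treated in the same way. Countably many such sets cover all cases.

Let $e_1,e_2\in B$ be aligned, and let $t:=\min(\tau_1,\tau_2)$. One of $F_1,F_2$ vanishes at $t$, and the other has a double zero at distance $|\Delta\tau|$ from $t$. By (13),

$$\varepsilon/2\le|\Delta F(t)|\le\tfrac k2|\Delta\tau|^2 .$$

Cut $I'$ into $N$ equal pieces. The intersection of $z(B)$ with a line of direction $(h,0)$ is then covered by $N$ sets of diameter $O(N^{-2})$. It has length zero, and Lemma 4.1 applies. □

*Proof of Theorem 4.1.* We may assume the conclusions of Theorem 3.1 and of Lemmas 4.2 and 4.3. Let $\tau$ be an entry or exit point.

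1) If $q\le2$, the contact set has finitely many components, so $\tau$ is an endpoint of an interior arc. Since $x^{(q)}(\tau)=0$, Lemma 4.3 gives (iv).

If $q\ge3$, then $x\in C^{q+1}$, so $x^{(q)}(\tau)=x^{(q+1)}(\tau)=0$. By Lemma 4.3, $\tau$ is not an endpoint of an interior arc. Hence contact times outside the boundary arc converge to $\tau$. Those close to $\tau$ are not in $S(e)$, because $S(e)$ has finitely many components. They are therefore touch points, which proves (v).

2) It remains to show that $\beta>0$. Inside a boundary arc this follows from $\beta\ge0$ and Lemma 4.3. If the arc ends at $T$, then (13) and (14) show that $F(T)$ cannot vanish for two aligned extremals. So $\beta(T)>0$ almost surely. We now treat entry and exit points.

If $q=1$, differentiating (4) on both sides of $\tau$ shows that $A\beta(\tau)$ is the limit of $\ddot x$ from the interior side. This is nonzero by (iv).

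If $q\ge3$, suppose that $\beta(\tau)=0$ at, say, an exit point. By Lemma 4.3, $\dot\beta(\tau)<0$. Continue the boundary flow beyond $\tau$. Its density is negative there, while $\omega=0$ before $\tau$. By (6), $(-1)^q\omega$ is positive and nondecreasing just after $\tau$. Then $x^{(q)}$ has a strict sign there, and so has $x$. This contradicts (v).

If $q=2$, consider entry points, the other case being symmetric. Fix $k\in\mathbb N$ and rationals $s_0<s_1<s_2<s_3$. Let $B$ be the set of extremals with an entry point $\tau\in[s_1,s_2]$ such that:

- $x>0$ and $|x^{(3)}|\ge1/k$ on $[s_0,\tau)$;
- $x=0$ and $|\dot F|\le k$ on $[\tau,s_3]$, and $F(\tau)=0$, where $F=-A\beta$.

By (iv), these sets cover all the remaining cases. Restrict $\tau$ to an interval $I'$ from (14), with $j=4$. For aligned extremals, (13) on the interior arcs, at time $\min(\tau_1,\tau_2)$, gives $|\Delta\tau|\le k|\Delta\ddot x|\le C\sigma\varepsilon$. Then (13) on the boundary arcs, at time $\max(\tau_1,\tau_2)$, gives

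$$\varepsilon-C\sigma\varepsilon\le|\Delta F|\le k|\Delta\tau|\le C\sigma\varepsilon .$$

For small $\sigma$ there are no aligned pairs, so $B$ is negligible. □

## 5 Generic Quadratic Growth

**Theorem 5.1.** *Almost surely, every regular extremal of $(\mathcal P_{c_a,y_0})$ is isolated among the regular extremals of this problem, and every regular extremal that is a local solution satisfies the quadratic growth condition.*

We first derive an error bound from Proposition 4.1 and the Lipschitz form of Sard's theorem.

**Lemma 5.1.** *Every $e$ outside a negligible subset of $\mathcal C$ has the following property. If $e_k\in\mathcal V$ have the same bound and initial state as $e$, have residuals $\theta_k$, and satisfy $z(e_k)\to z(e)$, then*

$$\|u_k-u\|_2=O(\|\theta_k\|_2).$$

*Proof.* By (8), $KP\lambda\in\Pi_d$ and $y_0$ are Lipschitz functions of $z\in z(\mathcal C)$. Extend them componentwise to Lipschitz maps $\Lambda$ and $Y$ on $\mathcal H\times\mathbb R^n$. For $z=(s,\zeta)$, set $\Phi(z):=(s+\Lambda(z),Y(z))$. Then $\Phi(z(e))=(c,y_0)$ on $\mathcal C$, and $\Phi$ preserves each affine space of direction $V:=\Pi_d\times\mathbb R^n$.

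Call $e$ *good* if, within $z(e)+V$, the point $z(e)$ is a Lebesgue density point of $z(\mathcal C)$ at which $\Phi$ has an invertible differential. This is a Borel condition, since $z(\mathcal C)$ is a continuous injective image of a Borel set [19]. In each of these affine spaces, the other extremals have a null image under $\Phi\circ z$. This follows from the density theorem, Rademacher's theorem and the area formula [13]. By Fubini's theorem they form a negligible set.

Let $e$ be good, and write $z:=z(e)$ and $z_k:=z(e_k)\in z+V$. By density, there are $e_k'\in\mathcal C$ with coordinates $z_k'\in z+V$ such that $\|z_k'-z_k\|=o(\|z_k-z\|)$. The data of $e_k$ are $\Phi(z)$, and those of $e_k'$ are $\Phi(z'_k)$. Invertibility of the differential and (8), applied to $e_k'$ and $e_k$, give

$$C^{-1}\|z_k'-z\|\le\|\Phi(z_k')-\Phi(z)\|\le C\big(\|z_k'-z_k\|+\|\theta_k\|_2\big).$$

Hence $\|z_k-z\|=O(\|\theta_k\|_2)$. We conclude by applying (8) to $e$ and $e_k$. □

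*Proof of Theorem 5.1.* Let $e$ be as in Lemma 5.1. Taking $\theta_k=0$ shows that $e$ is isolated. Assume that $u$ is a local solution without quadratic growth. We construct quasi-extremals that contradict the lemma.

1) (Approximate minimizers). Let $\mathcal B$ be a closed $L^\infty$ ball with center $u$, on which $u$ is optimal. Its radius $\delta$ is small, and in particular $\delta<\rho-\|u-\bar u\|_\infty$. There are feasible $v_k\in\mathcal B$ with $0<s_k:=\|v_k-u\|_2\to0$ and $J(v_k)\le J(u)+s_k^2/k$.

The feasible part of $\mathcal B$ is complete for the $L^2$ distance, and $J$ is continuous on it. Ekeland's principle [12] gives a feasible $u_k\in\mathcal B$, with $\|u_k-v_k\|_2\le s_k/2$, that minimizes $J+(2s_k/k)\|\cdot-u_k\|_2$ on this set. In particular

$$s_k/2\le\|u_k-u\|_2\le3s_k/2 .$$

Take $\hat v$ from (1) and a small $\gamma>0$. The slack of $u_k$, linearized in the direction $u+\gamma\hat v-u_k$, converges uniformly to $x+\gamma t^q>0$. By the multiplier rule (see [7]), $u_k$ is the control of a quasi-extremal $e_k$ such that

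$$\int_0^T(\theta_k+\vartheta_k)(v-u_k)\,dt\ge0\quad\forall v\in\mathcal B,\qquad\text{where }\ \|\vartheta_k\|_2\le2s_k/k. \tag{15}$$

Choosing $v=u+\gamma\hat v$ shows that the multipliers have bounded mass. Passing to the limit in (15), every weak* cluster point is a multiplier for $u$, hence equals $\eta$. So $w_k\to w$ uniformly, and $\psi_k\to\psi$ in $L^2$. Thus $e_k\in\mathcal V$ for large $k$, and $z(e_k)\to z(e)$.

It now suffices to prove

$$\|\theta_k\|_2\le C\|\vartheta_k\|_2, \tag{16}$$

because Lemma 5.1 then gives $s_k=O(s_k/k)$. The pointwise form of (15) is

$$\theta_k+\vartheta_k+\mu_k(u_k-u)^*=0,\qquad\mu_k\ge0,\qquad\mu_k=0\ \text{ where }|u_k-u|<\delta. \tag{17}$$

2) (Times where $\psi_k$ is close to $\psi$). Fix $\kappa>0$ small compared with $\delta$, and let $k$ be large. Where $|\psi_k-\psi|\le2\kappa$ and $|u_k-u|=\delta$, positivity of $\tilde H_{uu}$ gives $\theta_k(u_k-u)\ge0$. There (17) yields $\mu_k\delta\le|\vartheta_k|$. Hence

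$$|\theta_k|\le2|\vartheta_k|\quad\text{a.e. on }\{|\psi_k-\psi|\le2\kappa\}.$$

If $q\ge2$, the $\psi_k$ are uniformly Lipschitz and converge uniformly, so (16) is proved.

3) (Case $q=1$, near the final time). Let $t_k$ be the first time in $[0,T)$ at which $\psi_k\le\psi(T)-\kappa$, and $t_k:=T$ if there is none. The $\psi_k$ are nonincreasing and constant near $0$, and $\psi$ is continuous. So $t_k\to T$, and $|\psi_k-\psi|\le2\kappa$ on $[0,t_k)$ for large $k$.

We need only consider the case $t_k<T$. Then $x_k(t_k)=0$. Also $\eta(\{T\})=\psi(T)\ge\kappa$, so $x(T)=0$ and $\dot x(T)\le0$.

We claim that, for some $\sigma>0$ and large $k$, we have $\dot x_k\le-\sigma$ at almost every time of $(t_k,T)$ where $|\vartheta_k|\le\sigma$. Otherwise we pass to the limit in (17) along a sequence of times tending to $T$. Evaluating $e$ at $T$, we find $v$ with $|v-u|\le\delta$, $\mu\ge0$ and $\nu\ge\kappa$ such that

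$$(Q+\mu I)(v-u)=\nu\,g_u^{(1)}(v,y)^*,\qquad g^{(1)}(v,y)\le\dot c(T)\le g^{(1)}(u,y).$$

Here $Q$ is the average of $\tilde H_{uu}(\cdot,w,\psi)$ over the segment $[u,v]$. If $G$ is the average of $g_u^{(1)}(\cdot,y)$ over this segment, then

$$g^{(1)}(v,y)-g^{(1)}(u,y)=\nu\,G\,(Q+\mu I)^{-1}g_u^{(1)}(v,y)^*.$$

Both $G$ and $g_u^{(1)}(v,y)$ are within $O(\delta)$ of $g^{(1)}_u(u,y)\ne0$. The matrix $Q+\mu I$ is positive definite, with condition number bounded independently of $\mu$ and $\delta$. So the right-hand side is positive for small $\delta$. This contradiction proves the claim.

Since $\dot x_k$ is bounded, we get $\dot x_k\le-\sigma+C|\vartheta_k|$ on $(t_k,T)$. Integrating and using $x_k(T)\ge0=x_k(t_k)$, we find $(T-t_k)^{1/2}\le C\|\vartheta_k\|_2$. As $\theta_k$ is bounded, (16) follows. □

**Corollary 5.1.** *Let $q\le2$ and $m=1$, and regard time as a state variable. Almost surely, every extremal that satisfies (A0)-(A3) of* [5] *and $x(T)>0$ also satisfies (A4)-(A6). It is a local solution if and only if it satisfies the second-order sufficient condition of* [5]*, namely (49) there if $q=1$, and (80) with all touch points if $q=2$.*

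*Proof.* Such an extremal is regular by Remark 2.1, and Theorem 4.1 gives (A4)-(A6). Under (A0)-(A6), Theorems 4.1 and 5.1 of [5] state that the sufficient condition is equivalent to quadratic growth. By Theorem 5.1 above, quadratic growth is equivalent to local optimality. □

**Corollary 5.2.** *Let the problem be affine-convex. Almost surely, if $g(y_0)<c_a(0)$, then every local solution has properties* (i)-(v) *of Theorem 4.1 and satisfies quadratic growth, and for each $R$ only finitely many extremals satisfy $\|u\|_\infty+\|y\|_\infty\le R$.*

*Proof.* In view of Remark 2.1 and Theorems 4.1 and 5.1, it is enough to show that the last set is compact. On it, $(\pi,\psi)$ is bounded, by the linear equation of section 2.2. So is the mass of $\eta$, since $x>0$ on a fixed initial interval. Hence $w$ is uniformly Lipschitz, and so is $\psi$ if $q\ge2$.

If $q=1$, then $\psi$ is constant on interior arcs and solves $\Gamma(w,\psi)=\dot c$ at contact times in $(0,T)$. It is again uniformly Lipschitz (compare Hager [15]). Since $u$ is a smooth function of $(w,\psi)$, Ascoli's theorem applies. □

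## 6 Conclusion

For regular extremals of a smooth problem with one state constraint, strict complementarity, reducibility of touch points and quadratic growth at local solutions hold almost surely, at every order. Finiteness of the junction set holds almost surely at orders one and two. At higher orders it fails almost surely whenever a boundary arc is present, and Example A.2 shows that this happens with positive probability.

For $q\ge3$, our results allow finitely many cluster points of touch points that belong to no boundary arc. We have not proved that these are almost surely absent. Several state constraints, control bounds and non regular extremals are not covered.

## A Appendix

**Example A.1** (Perturbing the initial state and the level of the bound is not enough). Take $T=3$, $f=u$, $\ell=u^2/2$ and $g=y$. Let $c_1$ be smooth, with $\ddot c_1=0$ on $[1,2]$ and $\ddot c_1>0$ elsewhere, and let $\phi(y)=-\dot c_1(5/2)\,y$. Let $E\subset[1,2]$ be any closed set containing $1$ and $2$. Choose a smooth $\xi\ge0$, supported in $[1,2]$, whose zero set in $[1,2]$ is $E$. Set $c=c_1+\xi+b$, with $b\in\mathbb R$.

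For $\tau\in(0,1)$, let $y$ equal $c_1+b$ on $[\tau,5/2]$ and follow the tangent lines outside this interval. This is a regular extremal, with $p=-u$ and $d\eta=\ddot y\,dt$. By strict convexity it is the unique solution. As $(\tau,b)$ varies, $(y_0,b)$ fills an open set, and the contact set always meets $[1,2]$ in $E$.

**Example A.2** (Boundary arcs persist at every order). Take $T=1$, the chain of integrators $y_1^{(q)}=u$, $\ell=u^2/2-y_1$, $\phi=0$, $g=y_1$ and $c_0=0$. For $q=3$ this is a variant of the example in [25]. The problem is coercive in $x\in H^q$, and by the multiplier rule its solution is a regular extremal with

$$(-1)^qx^{(2q)}=\eta-\beta\,dt,\qquad\beta=1+(-1)^{q+1}c_a^{(2q)}\ge\tfrac12$$

for small $r$. Restrict $y_0$ to the open set where all $x^{(j)}(0)$, $j<q$, are positive and small. Let

$$E(s):=\int_s^{1-s}\big(|x^{(q)}|^2+x\big)\,dt,\qquad0\le s\le1/4 .$$

Comparison with the slack in $\Pi_{q-1}$ having the same initial data shows that $E(0)$ is as small as we wish.

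We use the energy method, as in [2]. On $(s,1-s)$ we have $\|x\|_{H^q}\le CE(s)^{1/2}$ and $\|x\|_2^2\le\|x\|_\infty\|x\|_1\le CE(s)^{3/2}$. By interpolation, $\|x\|_{H^{q-1}}\le CE(s)^{1/2+1/(4q)}$. Testing the equation with $x$ times a cutoff gives

$$E(s')\le C(s'-s)^{-q}E(s)^{1+1/(4q)},\qquad0\le s<s'\le1/4 .$$

By Stampacchia's iteration lemma [20, Chap. II, Lemma B.1], such an inequality forces $E(1/4)=0$ when $E(0)$ is small. So $[1/4,3/4]$ lies in a boundary arc. For $q\ge3$, Theorem 4.1(v) shows that almost all of these solutions have infinitely many touch points.
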